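# A Dichotomy for Labeling Markov Random Fields with Norm-Bounded Interactions

Claude

*Autonomous unpublished manuscript*

Abstract—**Convergence conditions for relaxation labeling usually bound a norm of the interaction matrix. It is shown that such a condition always has a sharp computational threshold, which stochastic relaxation attains. The setting is a pairwise Markov random field (MRF) with any finite label set and worst-case observations. The class of interactions must be bounded in operator norm, and closed under disjoint unions and under convex combination with weak repulsive couplings. This covers every $\ell_p$ operator-norm ball and every spectral interval around zero. Below the threshold, $O(n\log n)$ local updates sample the posterior. At the threshold, polynomially many suffice. Above it, estimating the posterior means to a fixed mean-square accuracy is NP-hard. The main step converts any single finite field with a large covariance eigenvalue into a hardness proof. As an application, inference in binary fields is shown to be NP-hard even when mean-field relaxation is a Euclidean contraction with ratio 0.985.**

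## I. Introduction

A relaxation algorithm labels the vertices of a graph by repeating a local update. Continuous relaxation [2] updates a probability vector at each vertex. Stochastic relaxation, or Gibbs sampling [3], updates a random label. The maximum entropy relaxation (MER) of Pelkowitz [1] joins the two: it computes the marginals that one parallel Gibbs update would produce from independent labels. MER is correct to first order in the coupling strength. The same paper proposes contraction of the update as the criterion for convergence, and closes by asking for better performance at large coupling.

Contraction criteria are typically bounds on a matrix norm, as is Dobrushin's condition [4], [5]. They are sufficient conditions, and they leave a basic question open. As the bound is loosened, relaxation eventually fails. Does it fail because the problem has become intractable, or could another algorithm go further?

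The answer is known for particular models whose phase transition can be located. For antiferromagnetic two-label fields of bounded degree, hardness begins at the uniqueness threshold of the regular tree [6]–[8]. Hardness results for more labels are given in [9]. For binary fields with interaction matrix $J$, the Gibbs sampler is fast when $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ [10]–[13]. Galanis, Kalavasis, and Kandiros [15] proved NP-hardness for every larger width, as conjectured by Kunisky [14]. The critical cases are treated in [16].

Recent work shows that the two ends of the spectrum play different roles. Mikulincer and Sohn [17] allow one large negative eigenvalue. Wang [18] reaches operator norm nearly one when the individual couplings are small. To my knowledge, matching algorithmic and hardness thresholds have not been established for a general spectral interval, nor for general norms and label sets.

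This paper proves that the two thresholds coincide, without first locating either of them. Let $\chi(\alpha)$ be the supremum of the covariance eigenvalues of all posteriors whose interactions have norm at most $\alpha$. The common threshold is

$$\beta^*=\inf_{\alpha\ge0}\left\{\alpha+\frac1{\delta\chi(\alpha)}\right\},$$

where $\delta$ is a constant attached to the norm, equal to one for the $\ell_p$ operator norms. The value $\beta^*$ itself lies on the tractable side. Thus every class satisfying the closure assumptions of Section II is either solved in polynomial time by stochastic relaxation or is NP-hard. Ferromagnetic fields with arbitrary observations, for which no such classification is known [26], do not satisfy these assumptions.

The result has two halves. The algorithmic half applies the localization method of Chen and Eldan [13], with the covariance bound integrated along a path as in [16], [27]. The new half is a converse. Any one distribution with a covariance eigenvalue above $1/\tau$ yields an NP-hard problem when copies of it are perturbed by couplings and fields of strength $O(\tau)$. No symmetry, monotonicity, or knowledge of its phases is needed. Bounded covariance, in the form called spectral independence, was known to be necessary for an optimal spectral gap of the Gibbs sampler [19]. Here it is shown, unless P = NP, to be necessary for every polynomial-time algorithm that tolerates such perturbations.

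Adding a weak long-range force to a reference system goes back to Lebowitz and Penrose [20]. Encoding MAX-CUT in the phases of gadgets is the method of [7]–[9], [15]. The passage from a finite counterexample to a hardness proof is in the spirit of Raghavendra's theorem [21], although the Unique Games Conjecture is not used here.

Section II gives the model and the assumptions. Section III constructs the hard instances. Section IV proves the dichotomy and applies it to spectral conditions. The two lemmas are proved in the appendices.

## II. Notation and Basic Assumptions

The label set is a finite set $S\subset\mathbb R^k$ with $K\ge2$ elements, and $R=\max_{s\in S}|s|$. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the corresponding operator norm. A configuration on $n$ vertices is a vector $x=(x_1,\dots,x_n)\in S^n\subset\mathbb R^{nk}$.

An *interaction matrix* is a symmetric $nk\times nk$ matrix $J$ whose diagonal $k\times k$ blocks vanish. With conditionally independent observations, the posterior of a pairwise MRF is

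$$\mu_{J,h}(x)=\frac1Z\exp\Big\{\tfrac12x^TJx+\sum_i h_i(x_i)\Big\}.\tag{1}$$

The functions $h_i:S\to\mathbb R$ contain the log-likelihoods of the observations and are arbitrary.

For a distribution $\nu$, write $m(\nu)$ for its mean and $C(\nu)$ for its covariance matrix. The discrimination information is denoted by $D(\nu\|\mu)$. If $S$ is the standard basis of $\mathbb R^K$, then (1) represents every positive pairwise MRF, and $m$ is the list of marginal probabilities. The choice $S=\{-1,1\}$ gives the Ising model.

A *repulsion* is an interaction matrix whose $k\times k$ blocks are diagonal and nonpositive. Its *strength* is its largest absolute row sum. In the standard basis, a repulsion penalizes pairs of vertices for taking the same label.

*Definition:* A nonempty class $\mathcal J$ of interaction matrices, of varying sizes, is *admissible* with constants $L,\delta>0$ if the following hold.

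1. $\|J\|\le L$ for all $J\in\mathcal J$.
2. $\mathcal J$ is closed under direct sums.
3. If $J\in\mathcal J$, if $B$ is a repulsion of the same size and of strength at most $\delta$, and if $0\le t\le1$, then $(1-t)J+tB\in\mathcal J$.

The unit ball of the $\ell_p$ operator norm is admissible with $L=\delta=1$. Indeed, interpolation gives $\|J\|\le\|J\|_{p\to p}\le\|J\|_{\infty\to\infty}$ for symmetric $J$. For $a,b>0$, the spectral class

$$\mathcal J(a,b)=\{J:-aI\preceq J\preceq bI\}\tag{2}$$

is admissible with $L=\max(a,b)$ and $\delta=\min(a,b)$. Finite intersections of these classes are admissible, as are their restrictions to matrices with nonpositive entries. We write $\beta\mathcal J=\{\beta J:J\in\mathcal J\}$. By condition 3, these classes increase with $\beta$.

The relaxation algorithm starts from arbitrary probability vectors $p=(p_1,\dots,p_n)$.

1. Draw the labels independently from $p$, that is, from the maximum entropy distribution with these marginals.
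2. Resample all vertices once, in parallel, from their conditional distributions under (1).
3. Perform $t$ sweeps. A sweep consists of $n$ Gibbs updates at independent, uniformly chosen vertices.

Let $\nu_t$ be the law of the result, and put $T_t(p)=m(\nu_t)$. The operator $T_t$ is multilinear in $p$ and can be evaluated by simulation. In the standard basis, $T_0$ is the MER operator of [1].

NP-hardness refers to polynomial-time Turing reductions. Each family of NP-hard instances below has bounded degree and draws its parameters from a fixed finite set of real numbers. The approximation gaps are proportional to $n$, so these numbers need only be supplied to a fixed finite precision.

## III. Derivation of Hard Instances from a Single Field

Let $\mu$ be any probability distribution on $S^s$. It need not be pairwise or positive. Let $\mathcal P$ be the convex hull of its support, and let $Q$ be a symmetric $sk\times sk$ matrix.

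Take a cubic graph $H$ with $M$ vertices. At each vertex $v$, place $N$ copies of $\mu$, with configurations $x_{v1},\dots,x_{vN}$ and average $z_v=N^{-1}\sum_\ell x_{v\ell}$. Choose a point $u\in\mathcal P$, a coordinate $r$, a number $c_0\in[-R,R]$, and a constant $\gamma>0$. Put $y_v=(z_v)_r-c_0$, and define the weight

$$
\begin{aligned}
W_H(x)=\prod_{v,\ell}\mu(x_{v\ell})\;\exp\Big\{&\frac1{2N}\sum_v\sum_{\ell\ne\ell'}(x_{v\ell}-u)^TQ(x_{v\ell'}-u)\\
&-\gamma N\sum_{vv'\in E(H)}y_vy_{v'}\Big\}.
\end{aligned}\tag{3}
$$

This defines a field on $n=sNM$ vertices, with partition function $Z_H=\sum_xW_H(x)$. The first term in the exponent is meant to give each group of copies several phases. The second makes neighboring groups prefer opposite phases.

*Lemma 1:* Write $C=C(\mu)$, and suppose that some vector $w$ satisfies

$$w^TCQCw>w^TCw.\tag{4}$$

Then $u,r,c_0$ can be chosen with the following property. For every sufficiently small $\gamma>0$, there is a $c>0$ such that, for every sufficiently large $N$:

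(a) It is NP-hard, given $H$, to approximate $\log Z_H$ within $cn$.

(b) For $H=K_{3,3}$, the field (3) has covariance norm at least $cn$, and its Gibbs sampler has spectral gap at most $e^{-cn}$.

The proof is given in Appendix A. Condition (4) involves only second moments of $\mu$. The resulting phases may be unknown, asymmetric, or infinite in number.

*Theorem 1:* Let $\tau>0$, and let $\mu$ be any distribution on $S^s$ with $\|C(\mu)\|>1/\tau$. Consider the fields whose weight is a product of copies of $\mu$ multiplied by

$$\exp\{\tfrac12x^TBx+g^Tx\},\tag{5}$$

where $B$ is a repulsion of strength at most $\tau$ and the entries of $g$ have magnitude at most $\tau R$. There is a $c>0$ for which the following hold.

(a) Approximating $\log Z$ within $cn$ is NP-hard, even when the number of nonzero entries in each row of $B$ is bounded.

(b) For infinitely many $n$, one of these fields has covariance norm at least $cn$ and Gibbs spectral gap at most $e^{-cn}$.

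(c) If $\mu$ is positive and $g$ is unrestricted, it is NP-hard to find a vector $\hat m$ with $|\hat m-m|^2\le cn$.

*Proof:* Let $w_0$ be a unit eigenvector of $C(\mu)$ with eigenvalue $\lambda=\|C(\mu)\|$, and choose $\tau'\in(1/\lambda,\tau)$. Apply Lemma 1 to $\mu\otimes\mu$, with

$$Q=-\tau'\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad w=\begin{pmatrix}w_0\\-w_0\end{pmatrix}.$$

The two sides of (4) are $2\tau'\lambda^2$ and $2\lambda$, so (4) holds.

Expand the exponent in (3). Its quadratic part is a repulsion of strength at most $\tau'+3\gamma$. Its linear coefficients have magnitude at most $(\tau'+3\gamma)R$, and its constant term is explicit. Taking $3\gamma\le\tau-\tau'$ proves (a) with $N$ fixed, and (b) with $N\to\infty$.

For (c), let $W$ be the weight of an instance from (a), and let $c_1$ be the constant obtained there. Changing one label changes $\log W$ by at most a constant $D_0$, because $\mu$ is positive. Choose a unit vector $e\in\mathbb R^k$ such that $e^Ts$ has a unique maximizer $s_0\in S$, with margin $\kappa>0$. Put

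$$f(\theta)=\frac1n\log\sum_xW(x)\exp\Big\{\theta\sum_ie^Tx_i\Big\}.$$

Comparison with the constant configuration gives, for $\theta\ge0$,

$$0\le f(\theta)-\frac1n\log W(s_0,\dots,s_0)-\theta e^Ts_0\le\log(1+Ke^{D_0-\kappa\theta}).$$

Hence $f(\theta_0)$ is known within $c_1/3$ for some constant $\theta_0>0$.

The derivative $f'(\theta)=n^{-1}\sum_ie^Tm_i(\theta)$ is nondecreasing and lies in $[-R,R]$. A Riemann sum of mesh at most $c_1/(6R)$ therefore gives $\int_0^{\theta_0}f'$ within $c_1/3$. Using means with root-mean-square error $c_1/(3\theta_0)$ adds at most $c_1/3$. A bounded number of such estimates thus determines $f(0)$ within $c_1$, which is NP-hard by (a). ∎

Theorem 1 allows hard constraints. This gives a consequence for fields of fixed degree, written in the standard basis. A *pinning* conditions on a feasible labeling of some vertices. Call a family of pairwise fields *regular* if its degrees are bounded and, under every pinning:

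- the feasible configurations are connected by single-label changes;
- every nonzero marginal probability is at least a fixed $p_0>0$.

*Corollary 1:* For a regular family, at least one of the following holds.

(i) The Gibbs sampler mixes in $O(n\log n)$ updates throughout the family.

(ii) For every $\tau>0$, the hardness conclusion of Theorem 1(a) holds with $\mu$ a pinned member of the family.

*Proof:* If the covariance norms of the pinned members are unbounded, Theorem 1 gives (ii). Otherwise, let $\chi_0$ bound them.

The influence matrix of a pinned member is $\Pi^{-1}(C-C_{\rm diag})$, restricted to feasible vertex–label pairs. Here $\Pi$ is the diagonal matrix of marginals, and $C_{\rm diag}\succeq0$ consists of the diagonal blocks of $C$. Its largest eigenvalue is therefore at most $\chi_0/p_0$. Chen, Liu, and Vigoda [22] prove that a regular family mixes in $O(n\log n)$ updates whenever this eigenvalue is bounded uniformly over pinnings. This gives (i). ∎

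*Example 1:* Fix $\Delta\ge3$ and $K\ge\Delta+2$. Uniform proper $K$-colorings of graphs of maximum degree $\Delta$ form a regular family. Suppose that some polynomial-time algorithm approximates $\log Z$ within $o(n)$ for precolored instances perturbed by (5), for one fixed $\tau>0$. Then, unless P = NP, the ordinary Gibbs sampler mixes in $O(n\log n)$ updates on every graph of maximum degree $\Delta$.

## IV. Optimality of Stochastic Relaxation

Fix an admissible class $\mathcal J$, and define

$$\chi(\alpha)=\sup\{\|C(\mu_{J,h})\|:J\in\alpha\mathcal J,\ h\text{ arbitrary}\},\tag{6}$$

$$\beta^*=\inf_{\alpha\ge0}\left\{\alpha+\frac1{\delta\chi(\alpha)}\right\},\tag{7}$$

with $1/\infty=0$. Let $\chi_n(\alpha)$ be the supremum in (6) over fields with $n$ vertices. These functions are nondecreasing in $\alpha$. Moreover, $\chi_n\le R^2n$ and $0<\chi(0)\le R^2$.

The next lemma collects the estimates needed on the algorithmic side. Its proof, which follows [10] and [13], is given in Appendix B.

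*Lemma 2:* Let $\mu=\mu_{J,h}$ have $n$ vertices, with $J\in\beta\mathcal J$, and put $A=\exp\{2L\int_0^\beta\chi_n(\alpha)\,d\alpha\}$. For every distribution $\nu$ and every initial $p$,

$$|m(\nu)-m(\mu)|^2\le2\chi_n(\beta)D(\nu\|\mu),\tag{8}$$

$$D(\nu_t\|\mu)\le3\beta LR^2n\,e^{-t/A}.\tag{9}$$

In addition, for $\alpha,\sigma\ge0$,

$$\frac1{\chi(\alpha+\sigma)}\ge\frac1{\chi(\alpha)}-2L\sigma.\tag{10}$$

*Theorem 2:* For every finite label set and every admissible class, $0<\beta^*<\infty$. The fields (1) with $J\in\beta\mathcal J$ and arbitrary $h$ have the following properties.

(a) Suppose $0<\beta<\beta^*$, and put $A_\beta=(\beta^*/(\beta^*-\beta))^{2L/\delta}$. From any initial $p$, the relaxation algorithm reaches total variation distance $\varepsilon$ in $O(A_\beta n\log(n/\varepsilon))$ updates. Its mean-square error satisfies

$$\frac1n|T_t(p)-m(\mu)|^2\le\frac{6\beta LR^2}{\delta(\beta^*-\beta)}\,e^{-t/A_\beta}.\tag{11}$$

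Furthermore,

$$\frac1{2L(\beta^*-\beta)}\le\chi(\beta)\le\frac1{\delta(\beta^*-\beta)}.\tag{12}$$

(b) If $\beta=\beta^*$, the algorithm reaches total variation distance $\varepsilon$ in $O(n^{1+2L/\delta}\log(n/\varepsilon))$ updates.

(c) If $\beta>\beta^*$, there is a $c>0$ such that approximating $\log Z$ within $cn$ is NP-hard, and so is finding $\hat m$ with $|\hat m-m|^2\le cn$. Sampling within total variation distance $c$ in polynomial time would imply NP = RP. Unconditionally, $\chi(\beta)=\infty$, and the class contains arbitrarily large fields with Gibbs spectral gap at most $e^{-cn}$.

The implied constants in (a) and (b) depend only on $S$ and $\mathcal J$.

*Proof:* Taking $\alpha=0$ in (7) shows that $\beta^*$ is finite. By (10),

$$\frac1{\chi(\alpha)}\ge\max\Big\{0,\frac1{\chi(0)}-2L\alpha\Big\}.$$

Substitution in (7) gives

$$\beta^*\ge\frac1{\chi(0)\max(\delta,2L)}>0.\tag{13}$$

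We begin with (c). By (7), there are an $\alpha<\beta$ and a finite field $\mu$, with interaction matrix in $\alpha\mathcal J$, such that

$$\|C(\mu)\|>1/\tau,\qquad \tau=\delta(\beta-\alpha).$$

Apply Theorem 1 to this field. Each resulting interaction matrix has the form $\alpha J'+(\beta-\alpha)B'$. Here $J'$ is a direct sum of members of $\mathcal J$, and $B'$ is a repulsion of strength at most $\delta$. By admissibility, this matrix belongs to $\beta\mathcal J$.

Theorem 1 now gives every assertion of (c) except the one about sampling. Averaging polynomially many approximate samples estimates the means, with bias per vertex at most $2R$ times the total variation error. A sufficiently accurate sampler would therefore put NP in BPP, which implies NP = RP.

For (a), definition (7) gives

$$\chi(\alpha)\le\frac1{\delta(\beta^*-\alpha)},\qquad\alpha<\beta^*.\tag{14}$$

Integrating shows that $A\le A_\beta$. The sampling bound follows from (9) and Pinsker's inequality, and (11) follows from (8), (9), and (14).

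For the lower bound in (12), apply (10) with $\alpha=\beta$ and $\sigma>\beta^*-\beta$. Its left side is zero by (c). Letting $\sigma$ decrease to $\beta^*-\beta$ gives the bound.

For (b), use (14) up to $\alpha=\beta^*(1-1/n)$, and use $\chi_n\le R^2n$ on the remaining interval. Then

$$\int_0^{\beta^*}\chi_n(\alpha)\,d\alpha\le\frac{\log n}{\delta}+\beta^*R^2.$$

Hence $A=O(n^{2L/\delta})$, and (9) completes the proof. ∎

Setting $\beta=1$ classifies $\mathcal J$ itself. For the spectral classes (2), the classification reduces to a single inequality.

*Corollary 2:* Fix $S$ and $a,b>0$. Suppose that every $J\in\mathcal J(a,b)$ and every $h$ satisfy

$$(bI-J)^{1/2}\,C(\mu_{J,h})\,(bI-J)^{1/2}\preceq I.\tag{15}$$

Then the relaxation algorithm samples every field of the class in polynomial time. If even one field violates (15), all the conclusions of Theorem 2(c) hold for $\mathcal J(a,b)$.

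*Proof:* Assume (15). If $\alpha<1$ and $J\in\alpha\mathcal J(a,b)$, then $bI-J\succeq b(1-\alpha)I$. Thus $\chi(\alpha)\le1/(b(1-\alpha))$ is finite for every $\alpha<1$. Theorem 2(c) forces $\beta^*\ge1$.

Conversely, suppose that $(J,h)$ violates (15), and put $Q=bI-J$. Then $C^{1/2}QC^{1/2}$ has an eigenvalue greater than one. A corresponding eigenvector has the form $C^{1/2}w$, so (4) holds. By continuity, (4) also holds for $\mu_{\alpha J,h}$ and $\alpha Q$, for some $\alpha<1$.

Apply Lemma 1 to this pair. Let $P$ be the $N\times N$ matrix with all entries $1/N$. The interaction matrix within one group of copies is

$$\alpha\big[J\otimes(I-P)+bI\otimes P\big]-\frac\alpha N\,Q\otimes I.$$

The first term has spectrum in $[-\alpha a,\alpha b]$. The second has norm at most $(a+b)/N$, and the couplings between groups have norm at most $3\gamma$.

Fix $\alpha'\in(\alpha,1)$. For small $\gamma$ and large $N$, the whole matrix lies in $\alpha'\mathcal J(a,b)$. Lemma 1(b) gives $\chi(\alpha')=\infty$, so $\beta^*\le\alpha'<1$. ∎

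When $bI-J$ is invertible, (15) says that $C\preceq(bI-J)^{-1}$. The right side is the covariance of a Gaussian field with the same couplings. The following examples use $S=\{-1,1\}$.

*Example 2:* Consider the triangle of [1, Example 1], with weight $\exp\{-b(x_1x_2+x_2x_3+x_3x_1)\}$ and no observations. Its interaction matrix has eigenvalues $b,b,-2b$, and $bI-J=b\mathbf1\mathbf1^T$. Thus (15) requires $b\operatorname{Var}(x_1+x_2+x_3)\le1$. Direct summation gives

$$\operatorname{Var}(x_1+x_2+x_3)=1+\frac{8e^{-4b}}{3+e^{-4b}}.$$

At $b=0.95$ this exceeds $1.059$, and (15) fails. Inference is therefore NP-hard on $\mathcal J(1.9,0.95)$.

*Example 3:* Consider one edge, with weight $\exp\{-bx_1x_2+h(x_1+x_2)\}$ and $e^{2h}=2e^{2b}$. Here $\|J\|=b$, and again $bI-J=b\mathbf1\mathbf1^T$. The sum $x_1+x_2$ takes the values $2,0,-2$ with weights in the ratio $1:1:\omega$, where $\omega=e^{-4b}/4$. Hence

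$$\operatorname{Var}(x_1+x_2)=1+\frac{8\omega}{2+\omega}-\frac{9\omega^2}{(2+\omega)^2}.$$

At $b=0.985$ this exceeds $1.019$, and (15) fails. Inference is therefore NP-hard for Ising models with $\|J\|\le0.985$.

For all these models and all observations, the mean-field update $m\mapsto\tanh(h+Jm)$ is a Euclidean contraction with ratio $0.985$. Its convergence to a unique fixed point thus does not imply that the posterior is tractable.

Together with (13), this places the threshold of the Euclidean ball in $[1/2,0.985)$. A result of Guo and Zhang, announced in [18, Remark 1.4], gives a spectral gap of at least $(1-\lambda_{\max}(\Theta))/n$, where $\Theta_{ij}=\tanh J_{ij}$. Since $\|\Theta\|\le\tan\|J\|$ in this range, their result raises the lower bound to $\pi/4$. It is not used elsewhere in this paper.

## V. Conclusion

For admissible classes of pairwise MRF's with arbitrary observations, stochastic relaxation is efficient up to and including the point beyond which inference is NP-hard. The worst-case covariance diverges at that point with exponent one. Unless NP = RP, no polynomial-time refinement of relaxation, and no other polynomial-time method, can achieve arbitrarily small fixed mean-square error on a larger multiple of the class.

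Two questions remain. First, (7) characterizes the threshold but does not evaluate it. Even for binary labels and the Euclidean norm, its value has only been bracketed.

Second, admissibility allows each vertex to acquire many weak neighbors. The NP-hard instances have bounded degree, but the bound depends on the class and on $\beta$. For a prescribed degree, Corollary 1 gives hardness only after a small perturbation. Carrying out the construction with a fixed number of extra edges per vertex would be a natural step toward a dichotomy for those models.

## Appendix A
## Proof of Lemma 1

*Existence of two phases.* Let $X$ be the support of $\mu$. For a distribution $\nu$ on $X$ and a point $u\in\mathcal P$, define

$$\Psi_u(\nu)=\tfrac12(m(\nu)-u)^TQ(m(\nu)-u)-D(\nu\|\mu).\tag{16}$$

This function is jointly continuous on a compact set.

First, $\mu$ does not maximize $\Psi_u$ for any $u$. To see this, put

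$$\mu_\epsilon(x)=\mu(x)\big[1+\epsilon w^T(x-m(\mu))\big].$$

Its mean is $m(\mu)+\epsilon Cw$, and $D(\mu_\epsilon\|\mu)=\frac12\epsilon^2w^TCw+O(|\epsilon|^3)$. Therefore

$$\Psi_u(\mu_\epsilon)+\Psi_u(\mu_{-\epsilon})-2\Psi_u(\mu)=\epsilon^2(w^TCQCw-w^TCw)+O(|\epsilon|^3).$$

By (4), this is positive for small $\epsilon\ne0$.

Now suppose that, for every $u$, all maximizers of $\Psi_u$ had the same mean $\zeta(u)$. A limit of maximizers is a maximizer, so compactness makes $\zeta:\mathcal P\to\mathcal P$ continuous. Brouwer's theorem gives a point $u$ and a maximizer $\nu$ with $m(\nu)=u$.

Replace $\nu$ by $(1-\epsilon)\nu+\epsilon\mu$. The quadratic term in (16) changes by $O(\epsilon^2)$. By convexity, the discrimination information decreases by at least $\epsilon D(\nu\|\mu)$. Maximality forces $\nu=\mu$, a contradiction.

We may therefore fix $u$ so that the maximizers of $\Psi=\Psi_u$ do not all have the same mean. Choose a coordinate $r$ on which their means differ. Let $c_0\pm\rho$, with $\rho>0$, be its extreme values over the maximizers. Put

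$$F=\max\Psi,\qquad y(\nu)=m(\nu)_r-c_0.$$

There are maximizers $\nu^\pm$ with $y(\nu^\pm)=\pm\rho$. Also, $|y(\nu)|\le2R$ for every $\nu$.

*Reduction to a cut problem.* For distributions $\nu_v$ indexed by the vertices of $H$, put

$$V=\sum_v\Psi(\nu_v)-\gamma\sum_{vv'\in E(H)}y(\nu_v)y(\nu_{v'}).$$

Define

$$\Lambda(H)=\max_{\sigma\in\{-1,1\}^M}\Big(-\sum_{vv'\in E(H)}\sigma_v\sigma_{v'}\Big)=2\operatorname{maxcut}(H)-\frac{3M}2.$$

MAX-CUT is APX-hard on cubic graphs [23]. Hence, for some $\epsilon_0>0$, approximating $\Lambda(H)$ within $\epsilon_0M$ is NP-hard.

Choose $\rho_1\in(\rho,41\rho/40]$ such that $\frac32(\rho_1^2/\rho^2-1)\le\epsilon_0/3$. By compactness, there is a $\kappa>0$ such that

$$|y(\nu)|\ge\rho_1\quad\Longrightarrow\quad\Psi(\nu)\le F-\kappa.$$

Take any $0<\gamma\le\kappa/(12R^2)$.

Let $\hat y_v=y(\nu_v)$ if $|y(\nu_v)|<\rho_1$, and let $\hat y_v=0$ otherwise. Each replacement by zero changes the edge term of $V$ by at most $3\gamma(2R)^2\le\kappa$. The loss in $\Psi$ at that vertex pays for this change. Consequently,

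$$V\le MF-\gamma\sum_{vv'\in E(H)}\hat y_v\hat y_{v'}.\tag{17}$$

The right side is multilinear in $\hat y$, so its maximum on $[-\rho_1,\rho_1]^M$ occurs at a corner. For a lower bound, assign $\nu^+$ and $\nu^-$ to the two sides of a maximum cut. We obtain

$$MF+\gamma\rho^2\Lambda(H)\le\max V\le MF+\gamma\rho_1^2\Lambda(H).\tag{18}$$

*Passage to finite $N$.* Group the configurations in (3) according to the empirical distribution $\nu_v$ of the $N$ copies at each $v$. There are at most $(N+1)^{|X|}$ such distributions per vertex. Under $\mu^{\otimes N}$, an empirical distribution $\nu$ has probability between

$$(N+1)^{-|X|}e^{-ND(\nu\|\mu)}\quad\text{and}\quad e^{-ND(\nu\|\mu)};$$

see [24, Ch. 11]. Restoring the terms $\ell=\ell'$ in (3) changes the exponent by $O(M)$. The total weight of a given tuple $(\nu_v)$ is therefore

$$\exp\{NV+O(M\log(N+1))\},\tag{19}$$

uniformly in $H$ and in the tuple.

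The two distributions $\nu^\pm$ can be approximated by empirical distributions as $N\to\infty$. Thus (18) and (19) give a sequence $\eta_N\to0$, independent of $H$, such that

$$\gamma\rho^2\Lambda(H)-M\eta_N\le\frac{\log Z_H}N-MF\le\gamma\rho_1^2\Lambda(H)+M\eta_N.\tag{20}$$

Since $0\le\Lambda(H)\le3M/2$, an estimate of $\log Z_H$ within $cn=csNM$ determines $\Lambda(H)$ within

$$M\left(\frac{\epsilon_0}3+\frac{\eta_N+cs}{\gamma\rho^2}\right).$$

For small $c$ and any sufficiently large fixed $N$, this is less than $\epsilon_0M$. None of the parameters depends on $H$, so the reduction takes polynomial time. This proves (a).

*The bottleneck.* Take $H=K_{3,3}$, for which $\Lambda(H)=9$. Fix an edge $vv'$, and put $d=y_v-y_{v'}$. An automorphism of $H$ exchanges $v$ and $v'$, so the law of $d$ is symmetric.

If $|d|\le\rho$, then $-\hat y_v\hat y_{v'}\le\rho^2/4$. In that case, (17) gives

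$$V\le6F+\gamma(8\rho_1^2+\rho^2/4)\le6F+8.7\gamma\rho^2.$$

Comparison using (19) and (20) yields, for large $N$,

$$\Pr\{|d|\le\rho\}\le e^{-\gamma\rho^2N/4}.\tag{21}$$

Hence $\operatorname{Var}(d)\ge\rho^2/2$. The variable $d$ is a linear function whose coefficient vector has squared norm $2/N$. The covariance norm is therefore at least $\rho^2N/4$.

One label change alters $d$ by at most $2R/N$. For large $N$, the Gibbs sampler can thus leave $\{d>\rho\}$ only by entering $\{|d|\le\rho\}$. The former set has probability tending to $1/2$, and the stationary flow out of it is bounded by (21). Using its indicator as a test function bounds the spectral gap by $5e^{-\gamma\rho^2N/4}$. Since $n=6sN$, this proves (b) after decreasing $c$. ∎

## Appendix B
## Proof of Lemma 2

*Proof of (8).* Multiplying $\mu$ by $e^{\theta^Tx}$ changes only $h$. The Hessian of $\log E_\mu e^{\theta^Tx}$ is therefore at most $\chi_n(\beta)I$ for every $\theta$. The variational inequality for discrimination information gives

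$$D(\nu\|\mu)\ge\theta^T(m(\nu)-m(\mu))-\tfrac12\chi_n(\beta)|\theta|^2.$$

Optimizing over $\theta$ proves (8).

*Proof of (9).* Let $x_{-i}$ denote all labels other than $x_i$, and put

$$D_i(\nu\|\mu)=E_\nu D\big(\nu(\cdot|x_{-i})\,\|\,\mu(\cdot|x_{-i})\big).$$

We first show that

$$D(\nu\|\mu)\le A\sum_iD_i(\nu\|\mu).\tag{22}$$

Let $G=J+\beta LI$, so that $0\preceq G\preceq2\beta LI$. Observe the process $Y_s=sG^{1/2}x+W_s$ for $0\le s\le1$, where $W$ is an independent standard Brownian motion. Let $\mu^s$ and $\nu^s$ be the posteriors at time $s$ under the priors $\mu$ and $\nu$.

The quadratic part of $\mu^s$ has matrix $(1-s)J-s\beta LI$. The multiple of $I$ can be absorbed into the functions $h_i$. Thus $\mu^s$ has the form (1), with interaction matrix in $(1-s)\beta\mathcal J$.

Put $\phi(s)=E_\nu D(\nu^s\|\mu^s)$. In its own filtration, $Y$ has drift $G^{1/2}m(\nu^s)$ under the prior $\nu$, and drift $G^{1/2}m(\mu^s)$ under the prior $\mu$. Both drifts are bounded. The chain rule and Girsanov's formula give

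$$\phi(0)-\phi(s)=\frac12\int_0^sE_\nu\big|G^{1/2}(m(\nu^r)-m(\mu^r))\big|^2dr.$$

By (8), $-\phi'(s)\le2\beta L\,\chi_n((1-s)\beta)\,\phi(s)$ almost everywhere. Hence $\phi(0)\le A\phi(1)$.

The measure $\mu^1$ is a product measure, so tensorization of discrimination information gives

$$D(\nu^1\|\mu^1)\le\sum_iD_i(\nu^1\|\mu^1).$$

The observation channel is the same under both priors. Given $x_{-i}$, the conditional discrimination information of $(x_i,Y)$ therefore equals that of $x_i$. Applying the chain rule with $Y$ first shows that

$$E_\nu D_i(\nu^1\|\mu^1)\le D_i(\nu\|\mu).$$

This proves (22).

A Gibbs update at vertex $i$ lowers $D(\nu\|\mu)$ by exactly $D_i(\nu\|\mu)$. By convexity and (22), an update at a random vertex multiplies it by at most $1-1/(An)$.

It remains to bound the initial value. After the parallel update from a fixed configuration $x$, the density of the new configuration $x'$ relative to $\mu$ is proportional to

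$$\exp\{x'^TJx-\tfrac12x'^TJx'\}.$$

The exponent has magnitude at most $\frac32\beta LR^2n$, so the density is at most $e^{3\beta LR^2n}$. The same bound holds after averaging over $x$. Thus $D(\nu_0\|\mu)\le3\beta LR^2n$, and (9) follows.

*Proof of (10).* Write $\chi=\chi(\alpha)$. We may assume that $\chi$ is finite and $2L\sigma\chi<1$, since otherwise there is nothing to prove.

Let $x$ have the law (1) with interaction matrix $(\alpha+\sigma)J$, where $J\in\mathcal J$. Put $G=\sigma(J+LI)$, and observe $Y=G^{1/2}x+\xi$, where $\xi$ is an independent standard Gaussian vector. Given $Y=y$, the interaction matrix is $\alpha J$. The conditional covariance $C_y$ therefore satisfies $C_y\preceq\chi I$.

The negative log-density of $Y$ has Hessian

$$I-G^{1/2}C_yG^{1/2}\succeq(1-2L\sigma\chi)I.$$

The Brascamp–Lieb inequality [25] then gives

$$\operatorname{Var}f(Y)\le\frac{E|\nabla f(Y)|^2}{1-2L\sigma\chi}.$$

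For a unit vector $w$, the function $f(y)=E[w^Tx\mid Y=y]$ has gradient $G^{1/2}C_yw$. The law of total variance yields

$$\operatorname{Var}(w^Tx)\le\chi+\frac{2L\sigma\chi^2}{1-2L\sigma\chi}=\frac{\chi}{1-2L\sigma\chi}.$$

Taking the supremum proves (10). ∎
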